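# The price of an inexact simulator in high-dimensional online decision-making

Claude

*Autonomous unpublished manuscript*

Chen and Goldberg showed that online decision-making with at most $K$ moves can be approximated with a number of simulator calls that is polynomial in the horizon $T$ and independent of the dimension $d$, for fixed $K$ and accuracy. Their simulator samples exactly from the true conditional laws. We determine how far this requirement can be relaxed. Suppose that total rewards lie in $[0,1]$ and that, from every history, the simulator produces a future path whose law is within total variation $\eta$ of the truth. With unlimited sampling, regret $2\eta$ can be approached for every $K$. We prove that dimension-free algorithms instead pay for the error at every move.

As $K\eta\to0$, their optimal worst-case regret over all horizons is $(1-o(1))\,4K\eta$, and their optimal error in estimating the value is $(1-o(1))(2K+1)\eta$. For fixed $K$ and $\eta$, beating our lower bounds by a fixed amount takes $2^{\Omega(dT)}$ calls. The matching algorithm is polynomial in $T$ for fixed $K$ and accuracy. If the error is measured in Hellinger distance, the optimal loss is instead $\Theta(\min\{\eta\sqrt K,1\})$. Our algorithm for that case is dimension-free but exponential in $T$.

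*Key words:* online decision-making, inexact simulation, curse of dimensionality, optimal stopping, lower bounds

## 1. Introduction

A decision maker (DM) watches an exogenous process for $T$ periods and may intervene at most $K$ times, for instance to change a price. Chen and Goldberg, hereafter CG, proved that such problems admit an approximation scheme however high-dimensional and path-dependent the process may be. Their algorithm learns about the process only through a simulator, and they suggest commodity price and demand forecasting tools for this role.

Such tools are approximate. A forecast from a given history may require filtering hidden factors, running a Markov chain for a finite time, or recalibrating a model. At first sight this seems harmless. If the law of the whole path is wrong by $\eta$ in total variation, then the value of every policy is wrong by at most $\eta$, however many moves it makes.

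A dimension-free algorithm, however, requests forecasts from many different histories. Each answer may be accurate even though the answers are not the conditional laws of any single process. This can be costly.

**Example 1 (Pricing with one period's notice).** A seller charges $1/2$ or $1$, and a price change takes effect in the following period. In each of $K$ rounds, a buyer arrives with probability $2\eta$. Only the first buyer is served. That buyer's valuation, $1/2$ or $1$, is an unknown function of a high-dimensional market indicator observed just before the arrival.

The forecaster is exact except that it treats the valuation in the current round as a coin flip. Each forecast of the entire future is therefore within $\eta$ of the truth. A seller who can read the indicator earns about $3/4$ per buyer. In the worst case, no dimension-free algorithm earns appreciably more than $1/2$ (Section 7.2). At $\eta=1/K$ the loss is a constant, although the forecaster's error tends to zero as $K$ grows.

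We therefore ask how much accuracy must be given up, when the simulator is inexact, in order to keep the independence of dimension that CG achieve.

### 1.1. Main contributions

All statements concern total rewards in $[0,1]$, countable state spaces, and a simulator whose error is bounded at every history.

- **A sharp lower bound.** Under total variation error $\eta$, dimension-free algorithms have worst-case regret at least $(1-o(1))4K\eta$ and estimation error at least $(1-o(1))(2K+1)\eta$ as $K\eta\to0$. Their worst-case regret tends to $1$ as $K\eta\to\infty$ (Theorem 1).

- **A matching algorithm.** Regret $4K\eta+\epsilon$ and error $(2K+1)\eta+\epsilon$ are attainable with $(2TM/\epsilon)^{O(K^2/\epsilon)}$ calls, where $M$ is the number of actions (Theorem 2). Periods spent waiting add nothing to the loss.

- **The cost of doing better.** Let the state have $d$ bits per period, and let $n\le\min\{K,1/\eta\}$ and $T\ge 2n+1$. Regret $3n\eta$ is attainable with $2^{O(dT/n)}$ calls, and regret $n\eta/4$ requires $2^{\Omega(dT/n)}$ calls, up to factors independent of $d$ (Theorems 1 and 3).

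- **A square-root law.** Under Hellinger error $\eta$, the optimal dimension-free loss is $\Theta(\min\{\eta\sqrt K,1\})$ (Theorem 4). The lower bound holds even for pointwise relative error $\eta$. The upper bound uses a number of calls exponential in $T$.

### 1.2. Literature review

The closest works are CG and the optimal stopping paper on which it builds, Goldberg and Chen (2018). The latter uses an exact simulator of whole paths, and its Section 2.5.1 leaves approximate sampling as an open direction. CG allow approximate evaluation of stopping rewards, to any requested precision, but sample states exactly. Our first algorithm is the Goldberg–Chen recursion, nested over moves as in CG. What is new is its analysis under inconsistent forecasts and the proof that its loss is optimal to first order. The underlying martingale duality is due to Rogers (2002) and Haugh and Kogan (2004).

Known lower bounds for planning with exact simulators have other causes. In Kearns et al. (2002) and Belomestny (2026), the planner must search a large action tree. AmaniHamedani et al. (2026) rule out sample-based approximation schemes for stopping when no boundedness assumption is made. Our instances become tractable as soon as the simulator is exact. The classical treatment of model error, the simulation lemma of Kearns and Singh (2002), adds up one-step errors over the horizon. We know of no earlier bound, upper or lower, on the optimal dimension-free loss under an inexact path simulator.

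Several ingredients are borrowed. The sensitivity of multistage problems to the timing of information underlies nested distances and adapted topologies (Pflug and Pichler 2012, Backhoff-Veraguas et al. 2020). We hide that timing by a collision argument familiar from distribution testing (Batu et al. 2000). Theorem 3 builds a sampling corrector in the spirit of Canonne et al. (2018).

Our second algorithm evaluates simulated cash flows, as do Longstaff and Schwartz (2001), with a variable look-ahead (cf. Egloff 2005). It uses a standard variance-sensitive change of measure; see, e.g., Foster et al. (2024). Finally, the rates $K\eta$ and $\sqrt K\eta$, with waiting free of charge, resemble composition and the sparse vector technique in differential privacy (Dwork and Roth 2014). We use no results from that theory.

### 1.3. Organization

Section 2 gives the model. Section 3 constructs the hard instances and states a sampling lemma. Section 4 presents the algorithms and main results, and Section 5 derives those results from the lemmas. Section 6 concludes, and Section 7 proves the lemmas.

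## 2. Model

### 2.1. Formal model description

The state path $x=(x_1,\dots,x_T)$ has entries in a countable set $\mathcal X$. A *history* is a prefix $h=x_{[t]}=(x_1,\dots,x_t)$ with $0\le t\le T$. A transition law is specified at every history. We write $P_h$ for the resulting law of the whole path given $h$, and $P_hf$ for the expectation of $f$ under it.

After seeing $x_t$, the DM chooses $a_t\in\{p^*\}\cup\mathcal A$, where $|\mathcal A|=M\ge1$ and $p^*$ is the passive action. An action in $\mathcal A$ is a *move*. The total reward $R(a,x)$ may depend on the entire action sequence and path. OPT is the supremum of $E[R]$ over feasible nonanticipative policies. CG also have an initial action, which can be counted as one more move.

### 2.2. Assumptions

**Assumption 1 (Limited moves and bounded rewards).** The DM makes at most $K$ moves, where $1\le K\le T$. The reward lies in $[0,1]$ and can be evaluated exactly with one call.

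Our errors are additive. Under CG's condition $\mathrm{OPT}\ge\alpha$, division by $\alpha$ turns them into relative errors.

**Assumption 2 (The inexact simulator).** Given any history $h$, the simulator returns an independent path extending $h$, with law $Q_h$. One of the following holds for all $h$:

$$\sup_A|Q_h(A)-P_h(A)|\le\eta,\tag{TV}$$

$$\sum_x\Big(\sqrt{Q_h(x)}-\sqrt{P_h(x)}\Big)^2\le\eta^2.\tag{H}$$

Condition (H) holds if either Kullback–Leibler divergence is at most $\eta^2$. It also holds if $|P_h(x)-Q_h(x)|\le\eta Q_h(x)$ for all $x$. At $\eta=0$ we recover CG's simulator, since $T$ exact one-step calls produce an exact path.

It is necessary to control whole paths. A simulator that is only $\eta$-accurate in each step can omit a disaster of probability $\eta$ per period, and so misstate the value by $1-(1-\eta)^T$.

### 2.3. Additional notation

An algorithm has *budget* $q\ge1$ if it makes at most $q$ calls in total. It is *dimension-free* if its budget does not depend on $\mathcal X$.

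An *estimator* sees only the answers to its calls. It has *error* $e$ on a class of instances if, on each instance, its output is within $e$ of OPT with probability at least $2/3$. An *online algorithm* also sees the real path as it unfolds, and may query any history at any time. Its *regret* is the supremum over the class of OPT minus its expected reward.

A *node* $g=(x_{[t]},a_{[t]})$ records a history and a feasible action sequence just after the action in period $t=t(g)$. The empty node is $g_0$. We write $P_g$ and $Q_g$ for the laws at its history, and $R_g(x)$ for the reward if the DM never moves after $g$.

## 3. Theory and preliminaries

### 3.1. A family of hard instances

Fix $d\ge2$, $n\ge1$ and $T\ge2n+1$. For $\epsilon\in(0,1)$, put

$$L=\Big\lfloor\frac{T-1}{n}\Big\rfloor-1,\qquad q_n(\epsilon)=\frac{\epsilon}{4n}\,2^{dL/2}.\tag{1}$$

Let $\mathcal X=\{0,1\}^d$. Period 1 is idle, meaning that its state is constant. It is followed by $n$ *rounds* of $L+1$ periods, and any remaining periods are idle.

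The first $L$ states of round $i$ are independent and uniform, and together form its *label* $y_i$. The last state encodes an *outcome* $o_i$ from a set of at most three symbols. Unused codes are read as the first symbol. Let $b_i=1$ if the DM moves in the $L$-th period of round $i$, and $b_i=0$ otherwise.

A *template* specifies a probability $p$, three outcome laws $\mu_0,\mu_1,\nu$, and a reward that depends only on actions and outcomes. It defines two kinds of instance.

- In a *planted* instance, tables $s_i:\{0,1\}^{dL}\to\{0,1\}$ are fixed, and $o_i$ is drawn from $\mu_{s_i(y_i)}$.
- In the *null* instance, $o_i$ is drawn from $p\mu_1+(1-p)\mu_0$, independently of the label.

Rounds are independent in both. At the empty history the simulator is exact. At any other history it follows the true law, except that the first outcome not yet observed is drawn from $\nu$.

Only one conditionally independent coordinate is changed. Hence (TV) holds if $\mu_0$ and $\mu_1$ are within total variation $\eta$ of $\nu$. Likewise, (H) holds if $|\mu_s-\nu|\le\eta\nu$ pointwise for $s=0,1$.

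The template also specifies an *informed policy*. This is a feasible policy whose only possible move in round $i$ is in the $L$-th period, and is determined by the bits $s_1(y_1),\dots,s_i(y_i)$. Let $V_1$ be its expected reward when these bits are independent Bernoulli($p$). Let $V_0$ be the optimal value of the null instance. The *gap* of the template is $\Delta=V_1-V_0$.

**Lemma 1.** *Consider algorithms with budget at most $q_n(\epsilon)$.*

*(a) On any class containing the null and planted instances, regret is at least $\Delta-\epsilon$ and estimation error is at least $(\Delta-\epsilon)/2$.*

*(b) If these instances satisfy (TV) with $\eta\le1/2$, then estimation error on the class of all (TV) instances with the same parameters is at least $\eta+(1-2\eta)(\Delta-\epsilon)/2$.*

**Lemma 2.** *For $0<\eta\le1/2$ and any $M\ge1$, there are templates with the following properties.*

*(a) If $\theta=(K\eta)^{1/3}\le1/8$ and $n=\lceil K/\theta^2\rceil$, then (TV) holds and $\Delta\ge(1-7\theta)\,4K\eta$.*

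*(b) If $n\le K$, then (TV) holds and $\Delta=1-(1-\eta)^n$.*

*(c) If $n=K$, then $|P_h-Q_h|\le\eta Q_h$ pointwise and $\Delta\ge\frac15\min\{\eta\sqrt K,1\}$.*

The constant $4$ has a simple source. A forecast can overstate the value of moving by $\eta$ while understating the value of waiting by $\eta$, or the reverse. The advantage of moving is thus uncertain over an interval of length $4\eta$. If favorable dates are rare, an informed DM gains almost this whole length at each move.

### 3.2. Nested estimation

Both algorithms are defined through a countable table of nested expectations. Each *entry* $e$ has a level in $\{1,\dots,\Lambda\}$, a history $h(e)$, and a function $F_e$ from paths to $[0,1]$. Evaluating $F_e(x)$ takes at most one reward call and at most $\Gamma$ lookups of entries of lower level.

An assignment of numbers in $[0,1]$ to the entries is *$\xi$-accurate* if each entry $e$ is within $\xi$ of $Q_{h(e)}F_e$. Here $F_e$ is computed from that same assignment.

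**Lemma 3.** *Let $\xi,\zeta\in(0,1)$. Any estimator or online algorithm that makes at most $\Gamma$ table lookups can be implemented with budget $(2\Lambda\Gamma/(\xi\zeta))^{O(\Lambda)}$. With probability at least $1-\zeta$, all its lookups agree with a random $\xi$-accurate table that is independent of the real path.*

## 4. Algorithm

### 4.1. The algorithm for total variation error

Fix an integer $J$ and let $\gamma=1/J$. For each node $g$ we define a function $f_g$ on the paths through $g$. The entry $N_g(h)$ estimates $Q_hf_g$.

If no moves remain at $g$, set $f_g=R_g$. Otherwise, for a history $h=x_{[s]}$ through $g$ with $s>t(g)$, let $g\oplus(h,a)$ be the node reached by waiting until period $s$ and then making move $a$. Define

$$Z_g(h)=\max_{a\in\mathcal A}N_{g\oplus(h,a)}(h).$$

Start from $f_g^0\equiv1$ and $N_g^0\equiv1$. For $0\le j<J$, set

$$f_g^{j+1}(x)=f_g^j(x)-\Big[\min\Big\{f_g^j(x)-R_g(x),\ \min_{t(g)<s\le T}\big(N_g^j-Z_g\big)(x_{[s]})\Big\}\Big]^+,\tag{2}$$

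where the entry $N_g^j(h)$ estimates $Q_hf_g^j$ and an empty minimum is $+\infty$. Finally, let $f_g=f_g^J$ and $N_g=N_g^J$.

> **Algorithm $\mathcal T$**
>
> *Estimate:* output $N_{g_0}(\emptyset)$.
>
> *Policy:* start with $g=g_0$. In each period, at the current history $h$, check whether a move remains and $N_g(h)\le Z_g(h)+3\gamma$. If so, make a move $a$ attaining $Z_g(h)$ and replace $g$ by $g\oplus(h,a)$. Otherwise wait.

### 4.2. The algorithm for Hellinger error

Under (H), the error in an expectation scales with the standard deviation of the integrand. We therefore cut simulated paths at checkpoints, placed only where enough variance has accumulated.

Let $\beta=6\eta\sqrt K$, assume $\beta\le1/4$, and put $\kappa=6\eta^2/\beta$. Working backwards in time, we define for each node $g$ a path function $X_g$ and two entries. The entry $m(g)$ estimates $Q_gX_g$, and $v(g)$ estimates $Q_g(X_g-m(g))^2$. Call $g$ *volatile* if $v(g)>(4\eta/\beta)^2$.

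A *decision point* is a pair $z=(x_{[t]},a_{[t-1]})$. Let $z^\circ$ be the node reached from it by waiting. If a move remains, let $z^*$ maximize $m$ among the nodes reached by moving.

> **Algorithm $\mathcal H$**
>
> *Estimate:* output $m(g_0)$.
>
> *Policy and marking at $z$:*
> 1. If a move remains and $m(z^*)>m(z^\circ)+2\kappa$, move to $z^*$. Mark $z$ with the value $U(z)=m(z^*)$.
> 2. Otherwise wait. If $z^\circ$ is volatile, mark $z$ with the value $U(z)=m(z^\circ)$. If not, leave $z$ unmarked.

If $t(g)=T$, set $X_g=R_g$. Otherwise let $z$ be the next decision point along $x$. Set $X_g(x)=U(z)$ if $z$ is marked, and $X_g(x)=X_{z^\circ}(x)$ if it is not.

### 4.3. Main results: performance and complexity

Assumptions 1 and 2 are in force, $\epsilon\in(0,1)$, and all implied constants are absolute.

**Theorem 1 (Lower bound).** *Let $0<\eta\le1/2$ and $M\ge1$. Consider the instances satisfying (TV) with $\mathcal X=\{0,1\}^d$, $d\ge2$, and $T\ge2n+1$. The following hold for every algorithm with budget at most $q_n(\epsilon)$, as defined in (1).*

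*(a) If $\theta=(K\eta)^{1/3}\le1/8$ and $n=\lceil K/\theta^2\rceil$, then*

$$\text{regret}\ge(1-8\theta)\,4K\eta-\epsilon,\qquad \text{error}\ge(1-8\theta)(2K+1)\eta-\epsilon.$$

*(b) If $n\le K$, then regret is at least $1-(1-\eta)^n-\epsilon$, and error is at least half this quantity.*

**Theorem 2 (Matching algorithm).** *Under (TV), Algorithm $\mathcal T$ can be implemented with budget $(2TM/\epsilon)^{O(K^2/\epsilon)}$, regret at most $4K\eta+\epsilon$, and error at most $(2K+1)\eta+\epsilon$.*

**Theorem 3 (Paying for dimension).** *Suppose (TV) holds and $\mathcal X=\{0,1\}^d$. For every integer $1\le n\le T$, regret $2n\eta+\epsilon$ and error $n\eta+\epsilon$ are attainable with budget $2^{d\lceil T/n\rceil}(2TM/\epsilon)^{O(K^2/\epsilon)}$.*

**Theorem 4 (Square-root law).** *Suppose (H) holds with $0<\eta\le1/2$.*

*(a) Regret $26\eta\sqrt K$ and error $17\eta\sqrt K$ are attainable with budget $(2TM/\eta)^{O(T)}$.*

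*(b) Let $\mathcal X=\{0,1\}^d$, $d\ge2$, and $T\ge2K+1$. With budget at most $q_K(\epsilon)$, regret is at least $\frac15\min\{\eta\sqrt K,1\}-\epsilon$, and error is at least half this quantity. This remains true if $|P_h-Q_h|\le\eta Q_h$ pointwise.*

**Remark 1.** Let $d\to\infty$ and then $\epsilon\to0$. For $\theta\le1/8$, the best regret that dimension-free algorithms can guarantee over all horizons lies between $(1-8\theta)4K\eta$ and $4K\eta$. The lower bound also applies to every budget polynomial in $d$ and $T$.

**Remark 2.** Let $n\le\min\{K,1/\eta\}$ and $T\ge2n+1$. Then $1-(1-\eta)^n>n\eta/2$, so by Theorem 1(b) regret $n\eta/4$ requires more than $(\eta/16)2^{dL/2}$ calls. Theorem 3 attains regret $3n\eta$ with $2^{d\lceil T/n\rceil}$ calls, times a factor independent of $d$.

**Remark 3.** At $\eta=0$, Theorem 2 replaces the tower of exponentials in CG's exponent by $O(K^2/\epsilon)$. We have not tried to optimize this exponent.

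## 5. Analysis

### 5.1. Performance of Algorithm $\mathcal T$

The recursion (2) never needs the tower property of conditional expectations, which the laws $Q_h$ may lack. We run it under $Q$ and compare with $P$ only at the start and at moves.

**Lemma 4.** *Suppose (TV) holds, fix a $\gamma$-accurate table, and let $V=P_\emptyset f_{g_0}$. Then $\mathrm{OPT}\le V+K(2\eta+2\gamma)$, and the policy of $\mathcal T$ earns at least $V-K(2\eta+5\gamma)-\gamma$.*

### 5.2. Performance of Algorithm $\mathcal H$

We evaluate competing policies with a slightly concave utility, and our own policy with a slightly convex one. At a volatile node, the curvature pays for the simulation error.

**Lemma 5.** *Suppose (H) holds and $\beta\le1/4$, and fix an $\eta^2$-accurate table. Then $\mathrm{OPT}\le m(g_0)+17\eta\sqrt K$, and the policy of $\mathcal H$ earns at least $m(g_0)-8\eta\sqrt K$.*

### 5.3. Proof of the main results

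**Proof of Theorem 1.** Part (b) and the regret bound in (a) follow from Lemmas 1(a) and 2. For the error bound in (a), note that $2\eta\le2\theta^3\le\theta$. Lemma 1(b) then gives error at least

$$\eta+(1-\theta)(1-7\theta)\,2K\eta-\epsilon\ \ge\ (1-8\theta)(2K+1)\eta-\epsilon.\qquad\text{Q.E.D.}$$

**Proof of Theorem 2.** Take $J=\lceil16K/\epsilon\rceil$. Order the entries first by the number of remaining moves and then by $j$. This gives $\Lambda=KJ+1$ levels, with $\Gamma=T(J+M)$. Apply Lemma 3 with $\xi=\gamma$ and $\zeta=\epsilon/3$. Since $K\le T$, the budget is as stated.

By Lemma 4, regret is at most $4K\eta+(7K+1)\gamma+\zeta\le4K\eta+\epsilon$. For an accurate table we also have $|N_{g_0}(\emptyset)-V|\le\eta+\gamma$. So the error is at most $(2K+1)\eta+(5K+2)\gamma\le(2K+1)\eta+\epsilon$. Q.E.D.

**Proof of Theorem 3.** Split the horizon into at most $n$ blocks of length at most $\ell=\lceil T/n\rceil$, and let $\lambda=\epsilon/(8n)$. Define a process $\widehat P$ as follows. At a history $h$ where a block starts, draw that block uniformly with probability $\lambda$, and from the corresponding marginal of $Q_h$ otherwise.

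Coupling block by block shows that $\widehat P$ is within total variation $n(\eta+\lambda)$ of $P$. The value of any policy, randomized or not, therefore changes by at most this amount.

To simulate $\widehat P$ from a history inside a block, redraw that block from its start until it agrees with the history, and then draw the later blocks. Each attempt succeeds with probability at least $\lambda2^{-d\ell}$. Put $\eta'=\epsilon/(16K)$, and return an arbitrary extension after $\lceil\lambda^{-1}2^{d\ell}\log(1/\eta')\rceil$ failures. This simulator satisfies (TV) for $\widehat P$ with error $\eta'$.

Apply Theorem 2 to it with accuracy $\epsilon/2$. Under $P$, regret is at most $2n(\eta+\lambda)+4K\eta'+\epsilon/2=2n\eta+\epsilon$. The error is at most $n(\eta+\lambda)+(2K+1)\eta'+\epsilon/2\le n\eta+\epsilon$. Q.E.D.

**Proof of Theorem 4.** Part (b) follows from Lemmas 1(a) and 2(c). For (a), if $\beta>1/4$ then $\eta\sqrt K>1/24$, so any policy and the estimate $1/2$ suffice.

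Otherwise order the entries backwards in time, with $m(g)$ before $v(g)$. This gives $\Lambda=2(T+1)$ and $\Gamma=T(M+2)+1$. Apply Lemma 3 with $\xi=\eta^2$ and $\zeta=\eta\le1/24$, and then Lemma 5. Q.E.D.

## 6. Conclusion

The exactness assumption of CG can be relaxed, but only to a definite point. For a dimension-free algorithm to guarantee a small loss $\epsilon$, simulator error of order $\epsilon/K$ in total variation, or $\epsilon/\sqrt K$ in Hellinger distance, is necessary and sufficient. On a finite state space with unlimited sampling, error of order $\epsilon$ is enough.

We have not determined the exact loss when $K\eta$ is of constant order, nor whether the Hellinger rate is attainable with a budget polynomial in $T$. Our lower bounds are worst-case over rewards, and special structures such as swing options may be more robust.

## 7. Technical appendix

### 7.1. Proof of Lemma 1

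Let $q$ be the budget and $D=dL$. Draw all table values independently from Bernoulli($p$). We compare this random planted instance with the null instance. They have the same reward function, so reward calls reveal nothing.

A simulator call consults a table only for rounds whose labels it draws entirely afresh. In particular, it never consults a label supplied by the algorithm. We can therefore generate in advance an array $(y_{ij},o_{ij})$, for $1\le i\le n$ and $0\le j\le q$, with independent uniform labels. Column $0$ supplies the real path, and column $j\ge1$ supplies the unaltered rounds of call $j$. In both instances, the whole interaction is the same function of this array and of independent auxiliary randomness.

Condition on the labels, and suppose that they are distinct within each row. The consulted bits are then independent Bernoulli($p$), so the outcomes have the same law in both instances. The laws of the two interactions thus differ in total variation by at most

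$$n\binom{q+1}{2}2^{-D}\le nq^2\,2^{-D}\le\epsilon^2/16.\tag{3}$$

*Regret.* In the null instance, an online algorithm is a randomized nonanticipative policy and earns at most $V_0$. By (3), it earns at most $V_0+\epsilon$ on average over the tables. The informed policy earns $V_1$ on average. So some table gives regret at least $\Delta-\epsilon$.

*Estimation.* Let $p_i$ be the fraction of ones in table $i$. Given the tables, the bits on the real path are independent Bernoulli($p_i$). Hence $\mathrm{OPT}\ge V_1-\sum_i|p_i-p|$. Since $1\le q\le q_n(\epsilon)$,

$$E\sum_i|p_i-p|\le n2^{-D/2}/2\le\epsilon/8.$$

By Markov's inequality, $\mathrm{OPT}\ge V_1-\epsilon$ with probability at least $7/8$.

Suppose an estimator has error $e<(\Delta-\epsilon)/2$. Its output exceeds $V_0+e$ with probability at most $1/3$ in the null instance. In the random planted instance, it does so with probability at least $\frac78\cdot\frac23=\frac7{12}$. This contradicts (3) and proves (a).

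For (b), let period 1 reveal an independent symbol: *win*, *lose* or *play*. The reward is then $1$, $0$ or the template's reward, respectively. The three symbols have probabilities $(2\eta,0,1-2\eta)$ in planted instances and $(0,2\eta,1-2\eta)$ in the null instance.

At the empty history, both simulators use $(\eta,\eta,1-2\eta)$ and are otherwise exact. So (TV) holds, and (3) still applies to estimators. With probability at least $7/8$, the two optimal values now differ by at least $2\eta+(1-2\eta)(\Delta-\epsilon)$. The preceding argument completes the proof. Q.E.D.

### 7.2. Proof of Lemma 2

For (a) and (b), outcomes lie in $\{0,+1,-1\}$. Let

$$\mu_1=(1-2\eta)\delta_0+2\eta\delta_{+1},\qquad \mu_0=(1-2\eta)\delta_0+2\eta\delta_{-1},\qquad \nu=\tfrac12(\mu_0+\mu_1).$$

Both $\mu_0$ and $\mu_1$ are at total variation $\eta$ from $\nu$. We abbreviate $s_i(y_i)$ to $s_i$. The events $\{o_i=0\}$ are independent of each other and of all the bits.

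**(a)** Take $p=\theta$. Let $\iota$ be the first round with a nonzero outcome, with $\iota=\infty$ if there is none. Put $c_i=2\eta(1-2p)(1-2\eta)^{-(n-i+1)}$, and define

$$R=\begin{cases}b_\iota&\text{if }\iota<\infty\text{ and }o_\iota=+1,\\ 1-b_\iota&\text{if }\iota<\infty\text{ and }o_\iota=-1,\\ \sum_ic_ib_i&\text{if }\iota=\infty.\end{cases}$$

Since $n\le2K/\theta^2$, we have $(1-2\eta)^n\ge1-4\theta\ge1/2$. Thus $0\le c_i\le4\eta$, and $R\in[0,1]$ because $4K\eta\le1$. We can rewrite the reward as

$$R=\mathbf 1\{\iota<\infty,\ o_\iota=-1\}+\sum_{i=1}^nb_i\mathbf 1\{\iota\ge i\}\Big(o_i+c_i\mathbf 1\{o_i=\dots=o_n=0\}\Big).$$

The first term does not depend on the policy, and it has the same mean in the definitions of $V_0$ and $V_1$. Given the past and the bit $s_i$, the term in parentheses has mean

$$2\eta(2s_i-1)+2\eta(1-2p)=4\eta(s_i-p).$$

In the null instance its conditional mean is zero, so the sum contributes nothing to $V_0$.

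Let the informed policy move in the first $K$ rounds with $s_i=1$. Then

$$\Delta=4\eta(1-\theta)\sum_i(1-2\eta)^{i-1}E[b_i]\ \ge\ 4\eta(1-\theta)(1-4\theta)\,K\,\Pr\Big(\sum_is_i\ge K\Big).$$

Since $np\ge K/\theta$, Chebyshev's inequality gives

$$\Pr\Big(\sum_is_i<K\Big)\le\frac{1}{np(1-\theta)^2}\le2\theta.$$

Hence $\Delta\ge(1-7\theta)4K\eta$.

**(b)** Take $p=1/2$. The reward is $0$ if some round has $(o_i,b_i)=(+1,0)$ or $(-1,1)$, and is $1$ otherwise. The informed policy $b_i=s_i$ is feasible and always earns $1$. In the null instance, each round fails with conditional probability $\eta$ whatever the DM does. So $V_0=(1-\eta)^n$.

**(c)** Let $\lambda=K^{-1/2}$, $u=\min\{\eta,\lambda\}$ and $p=1/2$. Outcomes are $\pm1$, with $\mu_s(o)=\frac12(1+u(2s-1)o)$ and $\nu$ uniform. Put

$$S=\sum_{i=1}^K(2b_i-1)o_i,\qquad R=\tfrac12\big(1+\sin(\lambda S)\big).$$

In the null instance the summands of $S$ are independent fair signs under every policy, so $V_0=1/2$. Under the informed policy $b_i=s_i$ they are independent signs of mean $u$. Therefore

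$$\Delta=\tfrac12\operatorname{Im}(\cos\lambda+\mathrm i\,u\sin\lambda)^K.$$

This power has modulus at least $(1-\frac1{2K})^K\ge\frac12$. Its argument $K\arctan(u\tan\lambda)$ is at least $u\sqrt K$, by concavity of the arctangent. The argument is also at most $u\sqrt K\tan1<\pi/2$. Hence $\Delta\ge\frac14\sin(u\sqrt K)\ge\frac15u\sqrt K$. Q.E.D.

*Verification of Example 1.* Use the laws of (b) with $n=K$ and $M=2$. The first nonzero outcome is the buyer, with valuation $1$ for $+1$ and $1/2$ for $-1$. Let $w=1-(1-2\eta)^K$. In the null instance either price earns $1/2$ per buyer, so $V_0=w/2$. Posting the valuation indicated by $s_i$ gives $V_1=3w/4$. Lemma 1 now applies.

### 7.3. Proof of Lemma 3

Let $W=\lceil4\Lambda\Gamma/(\xi^2\zeta)\rceil^2$. Attach to each entry $e$ its own $W$ independent samples from $Q_{h(e)}$. The first time $e$ is looked up, the implementation *opens* it: it draws these samples, evaluates $F_e$ on them recursively, and stores the average. At most $\Lambda(W\Gamma)^\Lambda$ entries are opened, each with at most $2W$ calls. This gives the stated budget.

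For the analysis, define an ideal table level by level from the same samples. Compute $F_e$ from the ideal values at lower levels. If its sample average is within $\xi$ of $Q_{h(e)}F_e$, assign that average to $e$. Otherwise call $e$ *bad* and assign it $Q_{h(e)}F_e$. The ideal table is always $\xi$-accurate, and it is independent of the real path.

Condition on the real path and on all randomness other than the samples of $e$. This determines whether the implementation opens $e$. It also determines the ideal function $F_e$. By Hoeffding's inequality, $e$ is bad with conditional probability at most $2\exp(-2W\xi^2)$.

Summing over entries, the expected number of opened bad entries is at most

$$2\Lambda(W\Gamma)^\Lambda\exp(-2W\xi^2)\le\zeta.$$

If no opened entry is bad, induction on the level shows that every computed value equals its ideal value. Q.E.D.

### 7.4. Proof of Lemma 4

Fix a node $g$ with a move remaining. By (2), $R_g\le f_g^{j+1}\le f_g^j\le1$.

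*Step 1: domination.* Let $h$ be a history through $g$ of length greater than $t(g)$. The law $Q_h$ is supported on paths through $h$. On those paths, the amount subtracted in (2) is at most $(N_g^j(h)-Z_g(h))^+$. Since $N_g^j(h)\le Q_hf_g^j+\gamma$,

$$Q_hf_g^{j+1}\ge\min\{Q_hf_g^j,\ Z_g(h)-\gamma\}.$$

Starting from $Q_hf_g^0=1$, we obtain $Q_hf_g\ge Z_g(h)-\gamma$. So every $g'=g\oplus(h,a)$ satisfies

$$P_hf_{g'}\le Z_g(h)+\gamma+\eta\le P_hf_g+2\gamma+2\eta.\tag{4}$$

*Step 2: contact.* On each path $x$, the $J$ subtracted amounts sum to at most $1$. One of them, say the $j$-th, is therefore at most $\gamma$. So either $f_g(x)\le R_g(x)+\gamma$, or some prefix $h$ of length greater than $t(g)$ has $N_g^j(h)\le Z_g(h)+\gamma$. In the second case,

$$N_g(h)\le Q_hf_g+\gamma\le Q_hf_g^j+\gamma\le Z_g(h)+3\gamma,$$

and the policy moves at or before $h$. Consequently, if the policy never moves after $g$, then $f_g(x)\le R_g(x)+\gamma$. This also holds when no moves remain at $g$.

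If the policy does move at $h$, reaching $g'$, then

$$P_hf_g\le N_g(h)+\gamma+\eta\le N_{g'}(h)+4\gamma+\eta\le P_hf_{g'}+5\gamma+2\eta.\tag{5}$$

*Step 3: summation.* For any feasible policy, let $G_t$ be the node just after its last move in periods $1,\dots,t$, or $g_0$ if there is none. The tower property under the true law gives

$$E\big[f_{G_T}(x)\big]=V+E\sum_{t=1}^TP_{x_{[t]}}\big(f_{G_t}-f_{G_{t-1}}\big).$$

At most $K$ summands are nonzero, and the realized reward is $R_{G_T}(x)\le f_{G_T}(x)$. Thus (4) gives the upper bound on OPT. For the policy of $\mathcal T$, the reward is at least $f_{G_T}(x)-\gamma$ by Step 2, and (5) gives the lower bound. Q.E.D.

### 7.5. Proof of Lemma 5

Let $\varphi_\pm(u)=u\pm\beta u^2$. On $[0,1]$ we have $\varphi_-'\in[\frac12,1]$ and $\varphi_+'\in[1,\frac32]$. Define $S_\pm(g)=P_g\varphi_\pm(X_g)$.

*Step 1: change of measure.* Fix $g$. Write $m=m(g)$, $Y=X_g-m$ and $\sigma=(P_gY^2)^{1/2}$. Since $|Y|\le1$, condition (H) and the triangle inequality in $\ell^2$ give $|\sigma-(Q_gY^2)^{1/2}|\le\eta$. Accuracy of the table then yields

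$$\big|\sigma-\sqrt{v(g)}\big|\le2\eta.\tag{6}$$

Next write $P_g-Q_g=(\sqrt{P_g}-\sqrt{Q_g})(\sqrt{P_g}+\sqrt{Q_g})$. The Cauchy–Schwarz inequality gives $|P_gY-Q_gY|\le\eta(2\sigma+\eta)$. As $|Q_gY|\le\eta^2$ and $\beta\le1/4$,

$$|\varphi_\pm'(m)\,P_gY|\le3\eta\sigma+3\eta^2\le\tfrac12\beta\sigma^2+\kappa.$$

Now $S_\pm(g)=\varphi_\pm(m)+\varphi_\pm'(m)P_gY\pm\beta\sigma^2$. For every $g$, it follows that

$$S_-(g)\le\varphi_-(m)+\kappa,\qquad S_+(g)\ge\varphi_+(m)-\kappa.\tag{7}$$

If $g$ is volatile, then (6) gives $\sigma\ge3.5\eta/\beta$, so $\frac12\beta\sigma^2\ge\kappa$ and

$$S_-(g)\le\varphi_-(m),\qquad S_+(g)\ge\varphi_+(m).\tag{8}$$

If $g$ is not volatile, then $\sigma\le4.5\eta/\beta$, and

$$S_-(g)\ge\varphi_-(m)-\kappa-\tfrac32\beta\sigma^2\ge\varphi_-(m)-7\kappa.\tag{9}$$

Extend $S_\pm$ to decision points by setting $S_\pm(z)=\varphi_\pm(U(z))$ if $z$ is marked, and $S_\pm(z)=S_\pm(z^\circ)$ otherwise. By the definition of $X_g$, when $t(g)<T$ the number $S_\pm(g)$ is the true conditional mean of $S_\pm$ at the next decision point. When $t(g)=T$ it equals $\varphi_\pm(R)$. It remains to bound the changes caused by actions.

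*Step 2: an arbitrary policy.* Waiting never increases $S_-$. At an unmarked point this holds by definition, and at a point marked by rule 2 it follows from (8). At a point marked by rule 1, the bound $\varphi_-'\ge\frac12$ and (7) give

$$S_-(z)\ge\varphi_-(m(z^\circ))+\kappa\ge S_-(z^\circ).$$

A move from $z$ to a node $g$ increases $S_-$ by at most $10\kappa$. Indeed, $S_-(g)\le\varphi_-(m(g))+\kappa$ by (7). Under rule 1 we have $\varphi_-(m(g))\le S_-(z)$. Under rule 2 we have

$$\varphi_-(m(g))\le\varphi_-(m(z^\circ))+2\kappa\le S_-(z)+9\kappa,$$

using (9) if $z$ is unmarked.

Hence every feasible policy satisfies

$$E[R]-\beta\le E[\varphi_-(R)]\le S_-(g_0)+10K\kappa\le m(g_0)+11K\kappa.$$

Since $K\kappa=\eta\sqrt K$ and $\beta=6\eta\sqrt K$, this proves the bound on OPT.

*Step 3: the policy of $\mathcal H$.* When this policy waits, $S_+$ does not decrease, either by definition or by (8). When it moves, $S_+$ decreases by at most $\kappa$, by (7). Therefore

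$$E[R]+\beta\ge E[\varphi_+(R)]\ge S_+(g_0)-K\kappa\ge m(g_0)-2K\kappa.$$

This gives $E[R]\ge m(g_0)-8\eta\sqrt K$. Q.E.D.

## References

AmaniHamedani A, Aouad A, Işık S, Kesselheim T, Saberi A (2026) Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

Backhoff-Veraguas J, Bartl D, Beiglböck M, Eder M (2020) All adapted topologies are equal. *Probability Theory and Related Fields* 178.

Batu T, Fortnow L, Rubinfeld R, Smith WD, White P (2000) Testing that distributions are close. *Proceedings of FOCS*.

Belomestny D (2026) The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Canonne CL, Gouleakis T, Rubinfeld R (2018) Sampling correctors. *SIAM Journal on Computing* 47(4).

Chen Y, Goldberg DA. A new approach to high-dimensional online decision-making. Manuscript, Cornell University.

Dwork C, Roth A (2014) The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4).

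Egloff D (2005) Monte Carlo algorithms for optimal stopping and statistical learning. *Annals of Applied Probability* 15(2).

Foster DJ, Block A, Misra D (2024) Is behavior cloning all you need? Understanding horizon in imitation learning. *Advances in Neural Information Processing Systems* 37.

Goldberg DA, Chen Y (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Haugh MB, Kogan L (2004) Pricing American options: A duality approach. *Operations Research* 52(2).

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kearns M, Singh S (2002) Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.

Longstaff FA, Schwartz ES (2001) Valuing American options by simulation: A simple least-squares approach. *Review of Financial Studies* 14(1).

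Pflug GC, Pichler A (2012) A distance for multistage stochastic optimization models. *SIAM Journal on Optimization* 22(1).

Rogers LCG (2002) Monte Carlo valuation of American options. *Mathematical Finance* 12(3).
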